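# Unmodified BFGS Beats the $O(k^{-2})$ Rate on Sufficiently Smooth Convex Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods with a global $O(k^{-2})$ rate on convex functions have been built by adding regularization and momentum to a Hessian approximation. We show that, in fixed dimension, the classical method needs neither. We study full-memory BFGS with any Wolfe line search and any positive definite initial matrix, on a convex function on $\mathbb R^d$ with a bounded initial level set.

If the Hessian is Lipschitz, the error after $k\ge\tilde O(d)$ iterations is $\tilde O(d/k^2)$. If the $p$-th derivative is Lipschitz for some $p\ge2$, then for fixed $d$ the error is at most $k^{-(p+2)/2+o(1)}$. For each exponent below $(p+2)/2$, the constant is polynomial in $d$, up to logarithms. A Lipschitz third derivative therefore already gives a rate faster than that of Nesterov's method.

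For $C^\infty$ objectives the error decays faster than every power of $k$. With exact line searches, this last statement also holds for DFP and the rest of the convex Broyden class.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)$$
from a starting point $x_0$ that is not a minimizer. Norms are Euclidean or the induced operator norms.

**Assumption 1.1.** The function $f$ is convex and differentiable. The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded, with diameter $D$.

**Assumption 1.2.** For some integer $p\ge2$, the gradient of $f$ is $L_1$-Lipschitz and the $p$-th derivative of $f$ is $L_p$-Lipschitz on $\Omega=\{x:\operatorname{dist}(x,\mathcal L)\le D\}$.

We write $x^*$ for a minimizer and $f^*=f(x^*)$. The case $p=2$ is the usual setting of second-order methods. Since $\Omega$ is compact, every $f\in C^{p+1}$ satisfies Assumption 1.2. We assume no strong convexity, growth condition or uniqueness of the minimizer.

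### 1.1 Quasi-Newton methods

A Quasi-Newton (QN) method moves along $-B_k^{-1}\nabla f(x_k)$, where $B_k$ is assembled from gradient differences. Powell (1976) proved that BFGS with a Wolfe line search converges on smooth convex functions with bounded level sets.

Kamzolov, Ziu, Agafonov and Takáč (2023) observed that the rates then available for QN methods on convex problems were worse than the rate of gradient descent. By placing the QN matrix inside a cubic regularized Newton method, they obtained $O(k^{-1})$, and $O(k^{-2})$ with acceleration.

Later work improved these rates for specially designed methods. For BFGS itself, the best published rate that we know for general convex functions is $O(k^{-1})$ (Ding et al., 2026). Mokhtari and Patitucci (2026) note that no classical QN method is known to be faster than accelerated gradient descent on merely convex functions. We prove that BFGS is faster, in fixed dimension, as soon as $p\ge3$.

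**Table 1.** Bounds on $f(x_k)-f^*$ for convex functions with Lipschitz gradient. Lipschitz constants, distances and logarithms are omitted. The BFGS rows assume a bounded level set.

| Method | Reference | Further assumption | Convergence |
|---|---|---|---|
| Accelerated gradient | Nesterov (2018) | none | $k^{-2}$ |
| Accelerated cubic L-BFGS with history | Kamzolov et al. (2023) | $p=2$ | $k^{-2}$ |
| A-QNPE | Jiang and Mokhtari (2023) | $p=2$ | $\min\{k^{-2},\sqrt d\,k^{-5/2}\}$ |
| RP-QNPE | Mokhtari and Patitucci (2026) | $p=2$ | $\min\{k^{-2},d\,k^{-3}\}$ |
| BFGS | Ding et al. (2026) | none | $k^{-1}$ |
| **BFGS** | Theorem 2.1 | $p=2$, $k\ge\tilde O(d)$ | $d\,k^{-2}$ |
| **BFGS** | Theorem 3.1 | $p\ge2$ | $\mathrm{poly}(d)\,k^{-\gamma}$ for each $\gamma<\frac{p+2}2$ |

Two remarks on the table are in order.

- The last three rows concern one algorithm, which is not given $p$, $L_1$, $L_p$ or $D$.
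- Our bounds concern full-memory BFGS and are useful only when $k$ exceeds $d$. They do not improve on the oracle complexity of cutting-plane methods.

### 1.2 Why BFGS needs no outer method

Kamzolov et al. identify three obstacles to a global analysis: the outer method, the variation of the Hessian, and the accuracy of $B_k$. We avoid them by never comparing $B_k$ with a Hessian. Instead we fix a target point $z$ and follow $\langle B_k(x_k-z),x_k-z\rangle$.

Each update subtracts from this quantity a multiple of $\langle\nabla f(x_k),x_k-z\rangle^2$ and adds a curvature term. Convexity and smoothness make the curvature term small on average. We use the resulting inequality in two ways.

1. For $z=x^*$, it bounds from below the decrease of $f$ over every sufficiently long block of iterations.
2. For $z$ a past iterate, the quantity starts at zero. Hence some later gradients are almost orthogonal to the displacement from $z$. A further large decrease of $f$ must then use an essentially new direction, and in dimension $d$ this can happen only $\tilde O(d)$ times.

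The second fact produces a block with a very small decrease. The first then shows that the error is small.

### 1.3 Related literature

**Global analysis of classical methods.** Trace and determinant estimates go back to Powell (1976) and Byrd and Nocedal (1989). Jin, Jiang and Mokhtari (2024) and Rodomanov (2024) derived explicit global rates from such estimates under strong convexity. We use the same determinant identity and the same passage to geometric means, but we need them on every short block of iterations. Tyurin et al. (2026) report an $O(\varepsilon^{-1/2})$ bound for BFGS on compositions $h(Ax)$ that satisfy a growth condition.

**Modified QN methods.** The methods in rows two to four of Table 1 combine an accelerated outer scheme with a regularized model. Cubic Newton with lazy Hessians needs $O(d+\sqrt{d/\varepsilon})$ gradient equivalents on convex problems (Chayti, Doikov and Jaggi, 2024).

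**Related techniques.** Orthogonality of gradients to past displacements is central to conjugate gradient methods and to the subspace methods of Nemirovski and Yudin (1983). Doikov, Mishchenko and Nesterov (2022) use convexity to make a regularized Newton method adapt to third-order smoothness. Our count of new directions is the determinant-doubling argument familiar from linear bandits (Dani, Hayes and Kakade, 2008).

### 1.4 Contribution

All results hold under Assumptions 1.1 and 1.2.

- **The rate $\tilde O(d/k^2)$ with a Lipschitz Hessian.** It holds after $\tilde O(d)$ iterations, without regularization or momentum.
- **Rates beyond $k^{-2}$.** For fixed $d$, BFGS attains $k^{-(p+2)/2+o(1)}$.
- **Superpolynomial convergence on $C^\infty$ functions.** This holds for BFGS with Wolfe steps and for the convex Broyden class with exact steps.
- **Polynomial conditioning.** The condition number of $B_k$ is bounded by a polynomial in $k$, the inverse error and the initial scaling, with no lower bound on curvature. As a result, a standard line search needs only logarithmically many trials.

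### 1.5 Organization

Section 2 states the method and the result for a Lipschitz Hessian. Section 3 gives the faster rates. Section 4 treats the BFGS matrices and the cost of an iteration. The Appendix contains all proofs, in logical order.

## 2 BFGS for convex functions with Lipschitz Hessian

Write $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$.

**Algorithm 1 (BFGS).** Choose $x_0$, $B_0\succ0$ and $0<c_1<c_2<1$. For $k=0,1,\dots$:

1. If $g_k=0$, stop.
2. Choose any $t_k>0$ such that $s_k=-t_kH_kg_k$ and $x_{k+1}=x_k+s_k$ satisfy
$$f(x_{k+1})\le f(x_k)+c_1\langle g_k,s_k\rangle,\qquad \langle g_{k+1},s_k\rangle\ge c_2\langle g_k,s_k\rangle. \tag{1}$$
3. With $y_k=g_{k+1}-g_k$, set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{\langle B_ks_k,s_k\rangle}+\frac{y_ky_k^\top}{\langle y_k,s_k\rangle}.$$

If the method stops, all later iterates are taken to equal the minimizer found. For a number of iterations $N\ge1$, define
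$$M=\max\{\|B_0\|D^2,\ L_1D^2,\ L_pD^{p+1}\},\qquad \chi=\frac{M\|H_0\|}{D^2}\ge1,\qquad \ell=1+\log(\chi N).$$
Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and $c_2$. Its value may change between occurrences.

**Theorem 2.1.** *Let Assumptions 1.1 and 1.2 hold; $p=2$ suffices. For every $N\ge Cd\ell^2$, Algorithm 1 satisfies*
$$f(x_N)-f^*\le \frac{C\,M\,d\,\ell^2}{c_1^2\,N^2}.$$

Thus $\tilde O(d+\sqrt{dM/\varepsilon})$ iterations give an $\varepsilon$-solution. The power of $\varepsilon$ is that of the accelerated cubic QN method with history and of the basic cubic Newton method with exact Hessians (Nesterov and Polyak, 2006). The dependence on $d$ matches the gradient count of lazy cubic Newton.

## 3 Rates faster than $O(k^{-2})$ for smoother convex functions

The following is our main result.

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold. For every $N\ge1$ and every $\alpha\in(0,1]$, Algorithm 1 satisfies*
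$$f(x_N)-f^*\le M\left(\frac{(Cd\ell)^{C\log(2/\alpha)}}{c_1\,N^{1-\alpha}}\right)^{\frac{p+2}{2}},$$
*where $C$ does not depend on $\alpha$.*

For fixed $\alpha$, the numerator is polynomial in $d$ and $\ell$. For a fixed problem, the choice $\alpha=1/\ell$ gives
$$f(x_N)-f^*\le N^{-(p+2)/2}\exp\!\big(O((\log\log N)^2)\big).$$
The exponent is $5/2$ for $p=3$ and $3$ for $p=4$. In contrast, first-order methods with predetermined coefficients, including Nesterov's, have worst-case error $\Omega(N^{-2})$ already on one-dimensional quadratics (Arjevani and Shamir, 2016).

Applying the theorem for every $p$ gives the next statement.

**Corollary 3.2.** *Let $f\in C^\infty$ satisfy Assumption 1.1. Then Algorithm 1 satisfies $f(x_N)-f^*=O(N^{-\gamma})$ for every $\gamma>0$.*

An exact line search need not satisfy the first condition in (1) for any fixed $c_1$. Our proof tracks the dependence on $c_1$ closely enough to cover this case too.

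**Corollary 3.3.** *Let $f\in C^\infty$ satisfy Assumption 1.1. With exact line searches and any $B_0\succ0$, every method in the convex Broyden class, including BFGS and DFP, satisfies $f(x_N)-f^*=O(N^{-\gamma})$ for every $\gamma>0$.*

Some dependence on $d$ in Theorem 3.1 is unavoidable for $p\ge3$. On a quadratic, BFGS with $B_0=L_1I$ stays in the Krylov space, and the Chebyshev bound for $N$ Krylov steps is attained in dimension $N+1$ (Greenbaum, 1979). With condition number $4N^2$, this leaves an error of order $L_1D^2/N^2$, although $L_p=0$. We do not know whether the exponent $(p+2)/2$ is sharp for fixed $d$.

## 4 Quasi-Newton approximation

Classical arguments bound $B_k$ from above. To work on a block of iterations that begins late in the run, we also need a bound from below.

**Theorem 4.1.** *Let Assumptions 1.1 and 1.2 hold, let $N\ge1$, and suppose $\varepsilon=(f(x_N)-f^*)/M>0$. Then, for $0\le k\le N$,*
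$$\|B_k\|\le\frac{M}{D^2}(N+1),\qquad \|H_k\|\le \frac{CD^2}{M}\Big(\frac{\chi N}{\varepsilon}\Big)^{22}.$$

Only the logarithm of this bound is used, so we have not optimized the exponent.

The theorem also controls the usual bracketing line search (see Lewis and Overton, 2013). This search starts from the bracket $(0,\infty)$ and the trial $t=1$. A trial that violates the first condition in (1) becomes the upper endpoint. A trial that violates only the second becomes the lower endpoint. The search doubles $t$ while the bracket is infinite, and bisects afterwards.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the bracketing search uses $O(1+\log(\chi N/\varepsilon))$ trials in each of the first $N$ iterations. The constant depends only on $p,c_1,c_2$.*

Our rates therefore also hold in terms of function and gradient evaluations, up to logarithmic factors. Apart from the line search, an iteration costs $O(d^2)$ operations.

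---

## Appendix A. Proofs of Section 4

Replace $f$ by $x\mapsto f(Dx)/M$ and $B_0$ by $D^2B_0/M$. This divides the iterates by $D$ and preserves the step sizes. Throughout the Appendix we may therefore assume
$$D=M=1,\qquad \|B_0\|,\,L_1,\,L_p\le1,\qquad \|H_0\|=\chi.$$
Fix $N$. Put $\varepsilon_k=f(x_k)-f^*$ and assume $\varepsilon=\varepsilon_N>0$. Define
$$a_k=-\langle g_k,s_k\rangle,\qquad \sigma_k=\langle y_k,s_k\rangle,\qquad h_k=\langle H_kg_k,g_k\rangle.$$
Convexity, smoothness and (1) give
$$\|s_k\|\le1,\qquad \varepsilon\le\varepsilon_k\le\|g_k\|\le1,\qquad 0\le\varepsilon_k-\varepsilon_{k+1}\le a_k,\qquad \sigma_k\ge(1-c_2)a_k>0. \tag{2}$$
In particular, every $B_k$ is positive definite. Since $B_ks_k=-t_kg_k$ and $a_k=t_kh_k$, the update and the classical determinant formula read
$$B_{k+1}=B_k-\frac{g_kg_k^\top}{h_k}+\frac{y_ky_k^\top}{\sigma_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{\sigma_k}{\langle B_ks_k,s_k\rangle}=\frac{\sigma_kh_k}{a_k^2}. \tag{3}$$

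The point $x_{k+1}-y_k$ lies in $\Omega$. Bound $f$ there from below by its tangent at $x_k$, and from above by smoothness at $x_{k+1}$. This gives $\frac12\|y_k\|^2\le f(x_{k+1})-f(x_k)+a_k$. The same argument with the two points exchanged gives $\frac12\|y_k\|^2\le f(x_k)-f(x_{k+1})+\sigma_k-a_k$. Hence
$$\|y_k\|^2\le2a_k,\qquad \|y_k\|^2\le\sigma_k. \tag{4}$$

We now separate the search direction from the rest of $H_k$. Let
$$v_k=\frac{H_kg_k}{h_k},\qquad \Pi_k=H_k-h_kv_kv_k^\top.$$
Then $\langle g_k,v_k\rangle=1$, $s_k=-a_kv_k$ and $\Pi_kg_k=0$. By Cauchy–Schwarz, $\Pi_k\succeq0$.

**Lemma A.1.** *For $k<N$,*
$$\Pi_{k+1}+h_{k+1}(v_{k+1}-v_k)(v_{k+1}-v_k)^\top=\Pi_k+\sigma_kv_kv_k^\top, \tag{5}$$
*and $h_{k+1}\le C(1+\|\Pi_k\|)$.*

*Proof.* Drop the index $k$ and mark the index $k+1$ by a prime. Put
$$\lambda=a/\sigma,\qquad \pi=\Pi g'=\Pi y,\qquad m=\langle\pi,g'\rangle=\langle\pi,y\rangle.$$
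The inverse update is $H'=PHP^\top+ss^\top/\sigma$ with $P=I-sy^\top/\sigma$. Since $Pv=0$,
$$H'=\Pi+\lambda(v\pi^\top+\pi v^\top)+\lambda^2(m+\sigma)vv^\top.$$
Using $\langle g',v\rangle=1-1/\lambda$, we obtain
$$H'g'=\lambda\pi+\big(\lambda^2m+\sigma\lambda(\lambda-1)\big)v,\qquad h'=\lambda^2m+\sigma(\lambda-1)^2.$$
The bound on $h'$ follows from $\lambda\le1/(1-c_2)$, $m\le\|\Pi\|$ and $\sigma\le1$.

For $w=v'-v$, the last display gives $h'w=\lambda\pi+\sigma(\lambda-1)v$. Therefore
$$\Pi'=H'-h'(v+w)(v+w)^\top=\Pi+\big[\lambda^2(m+\sigma)-h'-2\sigma(\lambda-1)\big]vv^\top-h'ww^\top.$$
The bracket equals $\sigma$. ∎

**Proof of Theorem 4.1.** By (3) and (4), $\|B_k\|\le k+1$. Hence $h_k\ge\varepsilon^2/(N+1)$, and
$$\sum_{k=0}^N\frac1{h_k}\le S:=\frac{(N+1)^2}{\varepsilon^2}.$$
Let $V=\max_{k\le N}\|v_k\|$. We have $V\ge1$, because $\langle g_k,v_k\rangle=1$. By (4) and $a_k\|v_k\|=\|s_k\|\le1$,
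$$\sigma_k\|v_k\|^2\le\sqrt{2a_k}\,\|v_k\|^2\le2V^{3/2}.$$
Put $w_0=v_0$ and $w_j=v_j-v_{j-1}$ for $j\ge1$. Summing (5) gives
$$\Pi_k+\sum_{j\le k}h_jw_jw_j^\top=H_0+\sum_{j<k}\sigma_jv_jv_j^\top\preceq(\chi+2N)V^{3/2}I. \tag{6}$$
For any unit vector $u$, Cauchy–Schwarz and (6) yield
$$\langle u,v_k\rangle^2\le S\sum_{j\le k}h_j\langle u,w_j\rangle^2\le S(\chi+2N)V^{3/2}.$$
Thus $V^{1/2}\le S(\chi+2N)$. By (6), Lemma A.1 and $h_0\le\chi$, both $\|\Pi_k\|$ and $h_k$ are at most $C(\chi+2N)V^{3/2}$. Consequently
$$\|H_k\|\le\|\Pi_k\|+h_kV^2\le C(\chi+2N)V^{7/2}\le CS^7(\chi+2N)^8\le C(\chi N/\varepsilon)^{22}.\qquad∎$$

**Proof of Corollary 4.2.** Let $u=-H_kg_k$ and $\varphi(t)=f(x_k+tu)$. Then $\varphi'(0)=-h_k$ and $\varepsilon/(N+1)\le\|u\|\le\|H_k\|$.

A trial that satisfies the first condition in (1) stays in $\mathcal L$, so it has $t\le(N+1)/\varepsilon$. After $O(1+\log(N/\varepsilon))$ trials, the search has therefore either stopped or found a bracket of width at most $(N+1)/\varepsilon$.

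Every finite bracket $[t,t+w]$ satisfies $\varphi'(t)<-c_2h_k$ and $\varphi(t+w)>\varphi(t)-c_1h_kw$. If $w\|u\|>1$, then $w>1/\|H_k\|$. Otherwise the segment lies in $\Omega$, and smoothness gives
$$w>\frac{2(c_2-c_1)h_k}{\|u\|^2}\ge\frac{2(c_2-c_1)}{\|H_k\|}.$$
Theorem 4.1 now bounds the number of bisections. ∎

## Appendix B. Proofs of Section 2

Theorems 2.1 and 3.1 are immediate if $\varepsilon<N^{-p}$, because $p\ge(p+2)/2\ge2$. From now on we assume
$$\varepsilon\ge N^{-p}.$$
By Theorem 4.1, we can fix an integer $T=\lceil Cd\ell\rceil\ge\max\{2,\ell\}$ such that
$$\frac{\det B_j}{\det B_i}\le e^T\quad(0\le i,j\le N),\qquad 2^T>(17N^{2p+1})^{d+1}. \tag{7}$$

An *interval* is a set $J=[i,j)=\{i,\dots,j-1\}$ with $0\le i<j\le N$. Define
$$A(J)=\sum_{k\in J}a_k,\qquad E(J)=f(x_i)-f(x_j).$$
Apart from monotonicity of $f(x_k)$, we use the first condition in (1) only through
$$A(J)\le K\,E(J)\quad\text{whenever }|J|\ge T, \tag{8}$$
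which holds with $K=1/c_1\ge1$.

**Lemma B.1.** *Let $\omega=e/(1-c_2)$ and $|J|\ge T$. Then some $k\in J$ satisfies $h_k\le\omega a_k$, and*
$$\sum_{k\in J}\frac1{h_k}\ge\frac{|J|^2}{\omega A(J)}. \tag{9}$$

*Proof.* By (2), (3) and (7),
$$\prod_{k\in J}\frac{(1-c_2)h_k}{a_k}\le\prod_{k\in J}\frac{\sigma_kh_k}{a_k^2}\le e^T\le e^{|J|}.$$
So the geometric mean of $h_k/a_k$ is at most $\omega$, which proves the first claim. Applying the arithmetic–geometric mean inequality to the numbers $1/h_k$, and then to the numbers $a_k$, gives (9). ∎

For a target $z\in\mathcal L$, put
$$\Psi_k=\langle B_k(x_k-z),x_k-z\rangle,\qquad \eta_k=\langle g_k,x_k-z\rangle,$$
$$\xi_k=\langle y_k,x_{k+1}-z\rangle,\qquad b_k=f(z)-f(x_k)+\eta_k\ge0.$$
We write $\eta_k(z)$ when the target varies. The matrix $B_k-g_kg_k^\top/h_k$ annihilates $s_k$, so (3) gives
$$\Psi_{k+1}=\Psi_k-\frac{\eta_k^2}{h_k}+\frac{\xi_k^2}{\sigma_k}. \tag{10}$$

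We need one fact about polynomials. If $P(\tau)=\sum_{j\le p}\alpha_j\tau^j$ and $\rho>0$, then
$$\sum_{j\le p}|\alpha_j|\rho^j\le C\max_{[0,\rho]}|P|. \tag{11}$$
For $\rho=1$ this is the equivalence of two norms on a finite-dimensional space. The general case follows by scaling.

**Lemma B.2.** *For every $z\in\mathcal L$, $k<N$ and real $r\ge1$,*
$$\xi_k^2\le C\,r\,a_k\,(b_{k+1}+r^{-p}+ra_k).$$

*Proof.* Let $u=z-x_{k+1}$ and $\beta=b_{k+1}+r^{-p}$. For $|\tau|\le1$, the point $x_{k+1}+\tau u$ lies in $\Omega$. Define
$$\psi(\tau)=f(x_{k+1}+\tau u)-f(x_{k+1})-\tau\langle g_{k+1},u\rangle.$$
By convexity, $0\le\psi(\tau)\le\tau b_{k+1}$ on $[0,1]$.

The Taylor polynomial of $\psi$ at zero has the form $P(\tau)=\sum_{j=2}^p\alpha_j\tau^j$, and $|\psi(\tau)-P(\tau)|\le|\tau|^{p+1}$. Hence $|P|\le\beta/r$ on $[0,1/r]$. By (11), for $\tau$ of either sign with $|\tau|\le1/r$,
$$\psi(\tau)\le(r\tau)^2\Big(\sum_{j=2}^p|\alpha_j|r^{-j}+r^{-p-1}\Big)\le Cr\beta\tau^2.$$

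The tangent inequality at $x_k$, together with $f(x_k)\ge f(x_{k+1})$, gives $\psi(\tau)\ge-a_k+\tau\xi_k$. Thus
$$\tau|\xi_k|\le a_k+Cr\beta\tau^2\qquad(0<\tau\le1/r).$$
Take $\tau^2=a_k/\big(r(\beta+ra_k)\big)$. Then $\tau\le1/r$ and the right side is at most $Ca_k$, which proves the claim. ∎

The next lemma is the main estimate. Its constant is named because later parameters depend on it.

**Lemma B.3.** *There is $C_1\ge1$, depending only on $p$ and $c_2$, with the following property. Let $J=[i,j)$ with $|J|\ge T$, let $z\in\mathcal L$ and $r\ge1$, and put $F=\max\{0,f(z)-f(x_j)\}$. Then*
$$\Psi_j+\frac12\sum_{k\in J}\frac{\eta_k^2}{h_k}\le\Psi_i+C_1\Big(|J|\,r\,(F+r^{-p})+T^2r^2A(J)\Big). \tag{12}$$

*Proof.* Partition $J$ into intervals with lengths between $T$ and $2T$. Fix one of them, $I=[i',j')$, and put
$$A=A(I),\qquad \beta=\max_{i'\le k\le j'}b_k+r^{-p}+rA.$$
Lemma B.2 gives $\xi_k^2\le Cra_k\beta$ for $k\in I$.

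We first show that $b_k$ cannot vary much on $I$. We have $b_{k+1}-b_k=(\varepsilon_k-\varepsilon_{k+1})-a_k+\xi_k$, so (2) gives $|b_{k+1}-b_k|\le|\xi_k|+a_k$. By Cauchy–Schwarz,
$$\sum_{k\in I}|b_{k+1}-b_k|\le C\sqrt{TrA\beta}+A\le\frac\beta2+CTrA.$$
Hence $\beta\le2b_l+2r^{-p}+CTrA$ for every $l\in I$.

By Lemma B.1, choose $l\in I$ with $h_l\le\omega a_l\le\omega A$. Since $b_l\le F+|\eta_l|$ and $\sigma_k\ge(1-c_2)a_k$,
$$\sum_{k\in I}\frac{\xi_k^2}{\sigma_k}\le CTr\beta\le CTr|\eta_l|+CTr(F+r^{-p})+CT^2r^2A.$$
Young's inequality bounds the first term on the right by $\eta_l^2/(2h_l)+CT^2r^2h_l$. Using $h_l\le\omega A$ and $T\le|I|$, we get
$$\sum_{k\in I}\frac{\xi_k^2}{\sigma_k}\le\frac12\sum_{k\in I}\frac{\eta_k^2}{h_k}+C|I|r(F+r^{-p})+CT^2r^2A(I).$$
Sum over the partition and use (10). ∎

We first apply this estimate with the target $x^*$.

**Lemma B.4.** $\displaystyle\sum_{k<N}\frac{\varepsilon_k^2}{h_k}\le CKT\ell.$

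*Proof.* Take $z=x^*$. Then $F=0$, $\eta_k\ge\varepsilon_k$ and $\Psi_0\le1$. Put $\mu_j=2^j\varepsilon$ for $j\ge0$, and split $[0,N)$ into the phases
$$J_j=\{k<N:\ \mu_j\le\varepsilon_k<2\mu_j\}.$$
The nonempty phases are intervals with $E(J_j)\le2\mu_j$. There are at most $C\ell$ of them, because $N^{-p}\le\varepsilon\le\varepsilon_0\le1$. Let
$$n_j=|J_j|,\qquad W_j=\sum_{k\in J_j}\frac{\eta_k^2}{h_k},\qquad \theta=(16\omega C_1)^{-1/2}.$$
We claim that every phase satisfies
$$\Psi_{\rm end}+\tfrac14W_j\le\Psi_{\rm start}+C_1KT/\theta. \tag{13}$$

If $n_j<KT/\theta$, this follows from (10), since $\xi_k^2/\sigma_k\le1$ by (4).

Otherwise take $r=\theta n_j/(KT)\ge1$. By (8), $A(J_j)\le2K\mu_j$. By (9), $W_j\ge n_j^2\mu_j/(2\omega K)$. Therefore
$$C_1T^2r^2A(J_j)\le\frac{2C_1\theta^2n_j^2\mu_j}{K}\le\frac{W_j}4.$$
Since $p\ge2$, we also have $n_jr^{1-p}\le n_j/r=KT/\theta$. Now (12) gives (13).

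Summing (13) over the phases proves the lemma. ∎

**Proof of Theorem 2.1.** Keep the phases above. If $n_j\ge T$, then (8), (9) and Lemma B.4 give
$$\frac{n_j^2\mu_j}{2\omega K}\le\sum_{k\in J_j}\frac{\varepsilon_k^2}{h_k}\le CKT\ell.$$
So every phase has $n_j\le T+CK\sqrt{T\ell/\mu_j}$. Summing over the phases yields
$$N\le CT\ell+CK\sqrt{T\ell/\varepsilon}.$$
For $N\ge Cd\ell^2$, the first term is at most $N/2$. Hence $\varepsilon\le CK^2d\ell^2/N^2$. ∎

## Appendix C. Proofs of Section 3

We keep the conventions of Appendix B. The proof has three parts.

- Lemma C.1 limits the number of new directions.
- Lemma C.2 uses past iterates as targets to pass to a subinterval on which $f$ decreases more evenly.
- Iterating Lemma C.2 produces an interval with a very small decrease, which we compare with Lemma B.4.

Theorem 3.1 is trivial for $N<T$, so assume $N\ge T$.

**Lemma C.1.** *Let $\Delta\ge N^{-p}$. There are no points $z_0,\dots,z_T\in\mathcal L$ and indices $k_0,\dots,k_{T-1}\le N$ such that, for all $j<T$,*
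$$\sum_{i\le j}\eta_{k_j}(z_i)^2\le\frac{\Delta^2}2,\qquad \eta_{k_j}(z_{j+1})\ge\Delta. \tag{14}$$

*Proof.* Suppose they exist. In $\mathbb R^{d+1}$, put
$$\hat z_i=(1,\ z_i-x^*),\qquad \hat g_j=(\langle g_{k_j},x_{k_j}-x^*\rangle,\ -g_{k_j}).$$
These vectors have squared norm at most $2$, and $\langle\hat g_j,\hat z_i\rangle=\eta_{k_j}(z_i)$. Let
$$S_j=\frac{\Delta^2}4I+\sum_{i\le j}\hat z_i\hat z_i^\top.$$
The first condition in (14) gives $\langle S_j\hat g_j,\hat g_j\rangle\le\Delta^2$. The second condition and Cauchy–Schwarz then give $\langle S_j^{-1}\hat z_{j+1},\hat z_{j+1}\rangle\ge1$. Thus $\det S_{j+1}\ge2\det S_j$, and
$$2^T\le\frac{\det S_T}{\det S_0}\le\Big(1+\frac{8(T+1)}{\Delta^2}\Big)^{d+1}\le(17N^{2p+1})^{d+1}.$$
This contradicts (7). ∎

Let $\nu\ge1$ be the smallest integer with
$$N^{p(2/3)^{\nu-1}}\le T. \tag{15}$$
Suppose for now that $N\ge(2T)^\nu$, and set
$$n=\Big\lfloor\frac N{(2T)^\nu}\Big\rfloor,\qquad r=\frac{n^2}{12C_1\omega KTN}. \tag{16}$$
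If $r\ge1$, these definitions imply
$$n\ge T,\qquad r\le\frac n{KT}\le N,\qquad KT^2r\le N. \tag{17}$$

Divide the first $(2T)^\nu n$ iterations into consecutive *windows* of length $n$. A *run of level $t$* is a union of $(2T)^t$ consecutive windows. The *spread* of a run $J$ is
$$R(J)=\frac{E(J)}{\min\{E(I): I\subseteq J\text{ is a window}\}}.$$
A run of level $t$ has spread at least $(2T)^t$.

**Lemma C.2.** *Suppose that $r\ge1$ and that every window $I$ has $E(I)>r^{-p}$. Then every run $J$ of level $t\ge1$ contains a run of level $t-1$ with spread at most $R(J)^{2/3}$.*

*Proof.* Write $E=E(J)$, $R=R(J)$ and $\Delta=ER^{-1/3}$. Every window in $J$ has decrease at least $E/R$, and
$$\Delta\ge E/R>r^{-p}\ge N^{-p}.$$
Split $J$ into $2T$ consecutive runs of level $t-1$, named in order $J_0,J_0',\dots,J_{T-1},J_{T-1}'$. Suppose that all of them have spread greater than $R^{2/3}$. Then, for each $j$,

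- $E(J_j')>R^{2/3}\cdot E/R=\Delta$;
- $J_j$ contains a window $I_j$ with $E(I_j)<ER^{-2/3}=\Delta^2/E$.

For $j<T$, let $z_j$ be the iterate at the start of $J_j$. Let $z_T$ be the iterate reached at the end of $J$. For every $k\in I_j$, convexity gives
$$\eta_k(z_{j+1})\ge f(x_k)-f(z_{j+1})\ge E(J_j')>\Delta.$$

Now fix $i\le j$. Apply Lemma B.3 with $z=z_i$ to the interval from the start of $J_i$ to the end of $J_j$. The initial value of $\Psi$ is zero. Moreover, $F\le E$ and $r^{-p}\le E$, and the sum of the $a_k$ is at most $KE$. Using (17),
$$\sum_{k\in I_j}\frac{\eta_k(z_i)^2}{h_k}\le2C_1\big(2NrE+KT^2r^2E\big)\le6C_1NrE.$$
Summing over the at most $T$ indices $i\le j$ gives
$$\sum_{k\in I_j}\frac1{h_k}\sum_{i\le j}\eta_k(z_i)^2\le6C_1TNrE.$$
On the other hand, (8) and (9) give
$$\sum_{k\in I_j}\frac1{h_k}\ge\frac{n^2}{\omega KE(I_j)}\ge\frac{n^2E}{\omega K\Delta^2}.$$
Hence some $k_j\in I_j$ satisfies
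$$\sum_{i\le j}\eta_{k_j}(z_i)^2\le\frac{6C_1\omega KTNr}{n^2}\,\Delta^2=\frac{\Delta^2}2.$$
Both conditions in (14) hold, which contradicts Lemma C.1. ∎

**Proof of Theorem 3.1.** We first prove
$$\varepsilon\le\left(\frac{CK(2T)^{2\nu+1}}{N}\right)^{\frac{p+2}2}. \tag{18}$$
If $N<(2T)^\nu$, this follows from $\varepsilon\le1$. Otherwise $n\ge N/(2(2T)^\nu)$, so (16) gives $r\ge N/(CK(2T)^{2\nu+1})$. It therefore suffices to show $\varepsilon\le Cr^{-(p+2)/2}$. This is trivial for $r<1$, so let $r\ge1$.

Suppose that every window has $E(I)>r^{-p}$. The run of level $\nu$ has total decrease at most $1$, so its spread is at most $r^p\le N^p$. Apply Lemma C.2 a total of $\nu-1$ times. By (15), we obtain a run of level $1$ with spread at most $T$. This is impossible, since such a run has spread at least $2T$.

Thus some window $I$ has $E(I)\le r^{-p}$. By (8), (9) and Lemma B.4,
$$\frac{\varepsilon^2n^2r^p}{\omega K}\le\sum_{k\in I}\frac{\varepsilon_k^2}{h_k}\le CKT\ell.$$
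Using $\ell\le T$ and (17), we get
$$\varepsilon^2\le C\Big(\frac{KT}n\Big)^2r^{-p}\le Cr^{-p-2}.$$
This proves (18).

It remains to estimate $\nu$. Put $\zeta=\log N/\log T\ge1$. By (15), $\nu\le2+\log(p\zeta)/\log(3/2)$, so $2\nu+1\le5+5\log(p\zeta)$. The inequality $\log u\le u$ gives $\log(p\zeta)\le\log(10p/\alpha)+\alpha\zeta/10$. Since $2T\le T^2$ and $T^\zeta=N$,
$$(2T)^{2\nu+1}\le T^{10+10\log(p\zeta)}\le T^{10+10\log(10p/\alpha)}N^\alpha.$$
Substituting this into (18), with $T\le Cd\ell$, yields
$$\varepsilon\le\left(\frac{K\,(Cd\ell)^{C\log(2/\alpha)}}{N^{1-\alpha}}\right)^{\frac{p+2}2}. \tag{19}$$
Taking $K=1/c_1$ and undoing the normalization completes the proof. ∎

**Proof of Corollary 3.3.** By the theorem of Dixon (1972), the methods of the convex Broyden class generate the same iterates from the same $x_0$ and $B_0$, provided the line searches are exact and select the same minimizer on each line. It therefore suffices to treat BFGS.

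Exact steps decrease $f$ and have $\sigma_k=a_k$. So (2) holds with $c_2=1/2$, and only (8) remains to be checked. Fix $p\ge2$. As before, we may assume $\varepsilon\ge N^{-p}$.

Put $q=4p+6$. On $[0,1]$, the function $\tau\mapsto f(x_k+\tau s_k)-f(x_k)$ has absolute value at most $\varepsilon_k-\varepsilon_{k+1}$. Its derivative at zero is $-a_k$. Apply (11), with degree $q$, to its Taylor polynomial on $[0,N^{-1/2}]$. This gives
$$a_k\le C_f\Big(\sqrt N\,(\varepsilon_k-\varepsilon_{k+1})+N^{-q/2}\Big),$$
where $C_f\ge1$ depends on $q$ and on the derivatives of $f$ on $\mathcal L$, but not on $k$ or $N$. Hence
$$A(J)\le C_f\sqrt N\,E(J)+C_fN^{-2p-2}.$$

Lemma B.1 does not use (8). For $|J|\ge T$, it gives
$$A(J)\ge\frac{\min_{k\le N}h_k}{\omega}\ge\frac{N^{-2p}}{\omega(N+1)}.$$
For all large $N$, the term $C_fN^{-2p-2}$ is therefore at most $A(J)/2$. So (8) holds with $K=2C_f\sqrt N$.

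Now (19) with $\alpha=1/4$ gives $\varepsilon_N\le N^{-(p+2)/8}$, up to a constant and a power of $\log N$. Since $p$ is arbitrary, the corollary follows. ∎
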